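# Convergence of randomized modified Krasnosel'skii–Mann iterations without martingale theory

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the main theorem of Wen, Yue, Tang and Peng: randomized coordinate iterations of a convergent sequence of averaged operators converge almost surely to a fixed point. The known proofs apply the supermartingale convergence theorem at every point of a countable dense set of fixed points, and then extend the conclusion by approximation. Our proof needs neither step. It follows the iterates with a single sequence of fixed points, which has finite expected length by a telescoping sum. We also show that the same authors' separate statement on primal-dual splitting with dynamic stepsize is false as stated.

**MR(2000) Subject Classification** 47H09, 90C25

## 1 Introduction

This paper concerns the problem

$$\text{find } x\in\mathcal Z \text{ such that } Tx=x, \tag{1.1}$$

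where $\mathcal Z$ is a finite product of Euclidean spaces and $T$ is the limit of averaged operators $T^k$. Many splitting methods for composite convex optimization lead to (1.1). For large problems one evaluates only a random set of blocks of $T^k$ at step $k$. The main result of Wen, Yue, Tang and Peng [1, Theorem 4.1] asserts that the resulting iterates converge almost surely to a solution.

We make two contributions.

(I) We prove this theorem in full by an elementary argument. The proof in [1] follows Bianchi, Hachem and Iutzeler [2] and goes back to Iutzeler, Bianchi, Ciblat and Hachem [3]. The Hilbert space theory of Combettes and Pesquet [4] and the textbook proof of Ryu and Yin [5, Chapter 5] have the same plan. They derive a descent inequality, invoke a convergence theorem for supermartingales, and use separability to find one null set that serves all fixed points. We keep the descent inequality and replace the other two stages by the auxiliary sequence

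$$z^k\in\operatorname*{argmin}_{z\in \operatorname{Fix}(T)}\Big\{|x^k-z|+\tfrac12|z-z^{k-1}|\Big\},$$

where $|\cdot|$ is a weighted norm. Because the coefficient $\frac12$ is positive, $(z^k)$ has finite length almost surely. Because it is less than one, the limit of $(z^k)$ is the only possible cluster point of the iterates $(x^k)$.

(II) We give a one-dimensional counterexample to [1, Theorem 3.2], which extends Condat's primal-dual method [6] to dynamic stepsizes. The main theorem does not depend on that statement.

Section 2 fixes the notation. Section 3 states and proves the theorem and compares the proof with earlier ones. Section 4 contains the counterexample.

## 2 Preliminaries

Let $\mathcal Z=\mathcal Z_1\times\cdots\times\mathcal Z_J$ be a product of Euclidean spaces, with inner product $\langle x,y\rangle=\sum_j\langle x_j,y_j\rangle$ and norm $\|\cdot\|$.

**Definition 2.1.** For $\eta\in(0,1]$, an operator $T:\mathcal Z\to\mathcal Z$ is *$\eta$-averaged* if, for all $x,y\in\mathcal Z$,

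$$\|Tx-Ty\|^2\le\|x-y\|^2-\frac{1-\eta}{\eta}\|(Tx-x)-(Ty-y)\|^2 .$$

Such an operator is nonexpansive, so its fixed point set $\operatorname{Fix}(T)$ is closed. Taking $y=z\in\operatorname{Fix}(T)$ and expanding $\|(x-z)+(Tx-x)\|^2$ gives

$$2\langle x-z,\,Tx-x\rangle\le-\eta^{-1}\|Tx-x\|^2. \tag{2.1}$$

**Assumption 2.1.** The random subsets $\zeta^1,\zeta^2,\dots$ of $\{1,\dots,J\}$ are i.i.d., and $p_j:=\mathbb P(j\in\zeta^1)>0$ for every $j$.

We write $\mathbb E_k$ for expectation with $\zeta^1,\dots,\zeta^k$ held fixed. The following lemma is our only source of almost sure statements.

**Lemma 2.1.** *Let $V_k,W_k$ be nonnegative integrable random variables with $\mathbb EV_{k+1}+\mathbb EW_k\le\mathbb EV_k$ for all $k\ge0$. Then, almost surely, $\sum_kW_k<\infty$ and $\liminf_kV_k<\infty$.*

*Proof.* Telescoping gives $\mathbb E\sum_kW_k\le\mathbb EV_0$, and Fatou's lemma gives $\mathbb E\liminf_kV_k\le\mathbb EV_0$. ∎

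## 3 Coordinate descent

### 3.1 Randomized modified Krasnosel'skii–Mann iterations

Given $x^0\in\mathcal Z$, operators $T^k$ and relaxation parameters $\beta_k$, define for $k\ge 0$

$$x^{k+1}_j=\begin{cases}x^k_j+\beta_k\,(T^kx^k-x^k)_j,& j\in\zeta^{k+1},\\[2pt] x^k_j,& j\notin\zeta^{k+1}.\end{cases} \tag{3.1}$$

This is iteration (4.3) of [1], written blockwise. The hypothesis $T^k\to T$ of [1] is needed only pointwise. We use the convention $1/0=\infty$.

**Theorem 3.1** ([1, Theorem 4.1]). *Let $T$ be $\eta$-averaged and $T^k$ be $\eta_k$-averaged, with $T^k\to T$ pointwise and $\bigcap_k\operatorname{Fix}(T^k)=\operatorname{Fix}(T)\ne\emptyset$. Suppose that Assumption 2.1 holds and that*

$$0<\beta_k<\frac1{\eta_k}\ \text{ for all }k,\qquad 0<\liminf_k\beta_k\le\limsup_k\beta_k<\frac1{\limsup_k\eta_k}.$$

*Then, for every $x^0$, the sequence (3.1) converges almost surely to a point of $\operatorname{Fix}(T)$.*

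### 3.2 Proof of convergence

Put

$$F=\operatorname{Fix}(T),\qquad r^k=T^kx^k-x^k,\qquad |x|^2=\sum_j\frac{\|x_j\|^2}{p_j},\qquad c=\inf_k\beta_k(\eta_k^{-1}-\beta_k).$$

The sequence $(\beta_k)$ is bounded. Also $c>0$, because $\beta_k(\eta_k^{-1}-\beta_k)\ge\beta_k(1-\beta_k\eta_k)>0$, while $\liminf_k\beta_k>0$ and $\limsup_k\beta_k\eta_k<1$.

**Step 1: the descent inequality.** Hold $\zeta^1,\dots,\zeta^k$ fixed and let $z\in F$; the point $z$ may depend on these sets. Block $j$ is updated with probability $p_j$, which cancels its weight $1/p_j$. Hence, by (2.1),

$$\begin{aligned}
\mathbb E_k|x^{k+1}-z|^2-|x^k-z|^2
&=\sum_j\big(\|x^k_j+\beta_kr^k_j-z_j\|^2-\|x^k_j-z_j\|^2\big)\\
&=2\beta_k\langle x^k-z,r^k\rangle+\beta_k^2\|r^k\|^2\ \le\ -c\|r^k\|^2 .
\end{aligned} \tag{3.2}$$

Fix $z^0\in F$. Lemma 2.1 with $V_k=|x^k-z^0|^2$ and $W_k=c\|r^k\|^2$ shows that, almost surely, $r^k\to0$ and $\liminf_k|x^k|<\infty$.

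**Step 2: a convergent sequence of fixed points.** For $k\ge1$, choose $z^k\in F$ so that

$$|x^k-z^k|+\tfrac12|z^k-z^{k-1}|\le|x^k-z|+\tfrac12|z-z^{k-1}|\qquad\text{for all }z\in F. \tag{3.3}$$

This is possible because $F$ is closed and the right side is continuous and coercive in $z$. We make one choice for each of the finitely many values of $(\zeta^1,\dots,\zeta^k)$. Thus $z^k$, like $x^k$, is a random variable with finitely many values.

By (3.2) and the Cauchy–Schwarz inequality, $\mathbb E_k|x^{k+1}-z^k|\le|x^k-z^k|$. So (3.3) at index $k+1$, with $z=z^k$, gives

$$\mathbb E|x^{k+1}-z^{k+1}|+\tfrac12\mathbb E|z^{k+1}-z^k|\le\mathbb E|x^{k+1}-z^k|\le\mathbb E|x^k-z^k|. \tag{3.4}$$

By Lemma 2.1, $\sum_k|z^{k+1}-z^k|<\infty$ almost surely. Hence $z^k$ converges almost surely to some $z^\infty\in F$.

**Step 3: the iterates have the same limit.** Fix an outcome for which the conclusions of Steps 1 and 2 hold. Suppose that $x^k\to a$ along a subsequence. Since $T^k$ is nonexpansive,

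$$\|T^ka-a\|\le2\|x^k-a\|+\|r^k\|,$$

and so $a\in F$. Taking $z=a$ in (3.3) and passing to the limit along the subsequence gives

$$|a-z^\infty|\le\tfrac12|a-z^\infty|.$$

Thus $z^\infty$ is the only possible cluster point of $(x^k)$.

Let $\varepsilon>0$ and take a finite $R>\varepsilon+\liminf_k|x^k-z^\infty|$. The compact shell $\{\varepsilon\le|x-z^\infty|\le R\}$ contains no cluster point, so the sequence visits it only finitely often. By the choice of $R$, the sequence then visits the ball $\{|x-z^\infty|<\varepsilon\}$ infinitely often. Since $\|x^{k+1}-x^k\|\le\beta_k\|r^k\|\to0$, its steps are eventually too short to cross the shell. It therefore stays in the ball from some index on. Hence $x^k\to z^\infty$. ∎

### 3.3 Connections to other proofs

The weighted norm and inequality (3.2) come from [2–4], and the verification that cluster points are fixed points is standard. The difficulty is to exclude two distinct cluster points. A cluster point depends on all future choices of blocks, so it cannot be substituted for $z$ in (3.2).

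The earlier proofs overcome this in two stages; see [1, Section 4.2] and [4, Proposition 2.3]. First, Doob's convergence theorem or the Robbins–Siegmund theorem shows that $|x^k-z|$ converges outside a null set depending on $z$. Second, a countable dense subset of $F$ and an approximation argument remove the dependence on $z$. The recent quantitative treatment of Neri, Pischke and Powell [7] likewise rests on a version of the Robbins–Siegmund theorem.

Here the cluster point is substituted into (3.3), which holds by construction for every outcome and every $z\in F$. The two stages are replaced by the estimate (3.4) and the last paragraph of Step 3. No martingale convergence theorem, maximal inequality, stopping time or dense subset is used.

Several ingredients have antecedents. Nearest-point projections of a deterministic Fejér monotone sequence are classical [8, Chapter 5]. Pischke and Powell [9] test the stochastic Fejér inequality on solutions that depend on the past, and combine this with a martingale argument to obtain rates under a regularity hypothesis. Penalizing by a multiple of the distance, so that a decreasing potential bounds the length of a path, is the device behind the theorems of Ekeland [10] and Caristi [11]. Estimate (3.4) plays a role like that of Doob's upcrossing inequality. The shell argument is the usual proof of Ostrowski's theorem on sequences with vanishing steps; see [12]. We know of no earlier use of (3.3) to prove almost sure convergence.

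## 4 Primal-dual splitting with dynamic stepsize

Consider the minimization of $f+g+h\circ D$, where $f,g,h$ are proper, lower semicontinuous and convex, $\nabla f$ is $L$-Lipschitz with $L>0$, and $D$ is linear. With relaxation parameters $\rho_k\equiv1$, Algorithm 2 of [1] reads

$$\begin{aligned}
y^{k+1}&=\operatorname{prox}_{\sigma_kh^*}(y^k+\sigma_kDx^k),\\
x^{k+1}&=\operatorname{prox}_{\tau_kg}\big(x^k-\tau_k\nabla f(x^k)-\tau_kD^*(2y^{k+1}-y^k)\big).
\end{aligned} \tag{4.1}$$

Put $\underline\tau=\liminf_k\tau_k$, $\underline\sigma=\liminf_k\sigma_k$ and $\delta_k=2-\frac L2(\tau_k^{-1}-\sigma_k\|D\|^2)^{-1}$. The hypotheses of [1, Theorem 3.2], including its conditions (i)–(iii), all hold if the problem has a solution and

$$\underline\tau>0,\qquad\underline\sigma>0,\qquad \underline\tau^{-1}-\underline\sigma\|D\|^2>\frac L2,\qquad 1<\inf_k\delta_k\le\sup_k\delta_k<2. \tag{4.2}$$

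That theorem asserts that $(x^k)$ then converges.

**Proposition 4.1.** *There are a problem with a unique solution, stepsizes satisfying (4.2), and an initial point for which the sequence $(x^k)$ in (4.1) is unbounded.*

*Proof.* On $\mathbb R$, take $f=g=0$, $D=1$ and $L=\frac12$, and let $h$ be the convex indicator function of $\{0\}$. The unique solution is $0$. Set

$$(\tau_k,\sigma_k)=(1,\tfrac12)\ \text{ for even }k,\qquad(\tau_k,\sigma_k)=(\tfrac15,3)\ \text{ for odd }k.$$

Then $\underline\tau^{-1}-\underline\sigma=\frac92$ and $\delta_k\in\{\frac32,\frac{15}8\}$, so (4.2) holds. Since $g=h^*=0$, both proximity operators are the identity. An even step followed by an odd step acts on $(x,y)$ by

$$(0,s)\mapsto(-s,s)\mapsto(0,-2s).$$

Starting from $(0,1)$, we obtain $x^{2m+1}=-(-2)^m$. ∎

To make $L=\frac12$ the least Lipschitz constant, add a primal coordinate $w$, put $f(x,w)=w^2/4$ and $D(x,w)=x$, and start from $w^0=0$.

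There is no conflict with Theorem 3.1, which requires all the operators to be averaged in the same norm. Each map in the example is averaged in a norm that depends on $(\tau_k,\sigma_k)$ [6]. We make no claim about the dynamic stepsize applications in [1, Sections 5 and 6], whose proofs rely on [1, Theorem 3.2].
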